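# How much can be gained from noise: Lipschitz integration in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plaskota showed that adaptive designs integrate Lipschitz functions on $[0,1]^d$ with error of order $n^{-1/2}$ when the $n$ observations carry Gaussian noise of variance $\sigma^2>0$. We determine this minimax error up to absolute constants, for all $n\ge2$, $d\ge1$ and $\sigma>0$. For functions that are 1-Lipschitz in the maximum norm it is

$$\frac{\sigma+\varepsilon}{\sqrt n},\qquad\text{where}\quad \varepsilon=\frac{n^{-1/d}}{\min\{d,\ln n\}}.$$

If $\sigma\le n^{1/2-\beta}$ for a fixed $\beta>0$, or if $n\ge10^{4d}$, the squared error exceeds $\sigma^2/n$ by an amount of exact order $\varepsilon^2/n$. The exponent $1/2$ in the first condition cannot be raised. The results extend to concave moduli of continuity. They also give the order of the randomized error for exact data, uniformly in the dimension.

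## 1 Introduction

Plaskota (1995) found that adaption can help in the statistical estimation of a linear functional over a convex and symmetric class. His example is the integral of a Lipschitz function of $d\ge2$ variables. Nonadaptive designs have error of order $n^{-1/d}$. An adaptive design can draw random numbers from the noise and run the Monte Carlo method, which has error of order $n^{-1/2}$.

His bounds place the squared adaptive error between $\sigma^2/n$ and about $(\sigma^2+1)/n$. The first quantity is the cost of estimating an unknown constant. What remains to be found is the additional cost of integrating a function that is not constant. When the noise is small, this cost dominates.

For fixed $d$, much is known. Bakhvalov (1959) obtained the order $n^{-1/2-1/d}$ for randomized methods with exact data. Plaskota (1996) related random noise to randomization in general, and Blanchet *et al.* (2023) treated noise that decreases with $n$. These results do not settle the dependence on $d$. In particular, $n^{-1/d}$ is of constant order unless $n$ is exponential in $d$. So they do not say whether plain Monte Carlo is optimal in the range where it is needed to avoid the curse of dimensionality.

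We show that it is not, and we find the optimal order. For Lipschitz functions, and for $\sigma\le n^{1/2-\beta}$ with a fixed $\beta>0$, the answer is as follows.

- For $d\ge\ln n$, the squared error is $\sigma^2/n$ plus a term of order $1/(n\ln^2n)$, however large $d$ is.

- For $d\le\ln n$, the additional term is of order $n^{-1-2/d}/d^2$. This is smaller by a factor of order $d^2$ than for stratified sampling.

To our knowledge, bounds that match uniformly in $d$ were not available even for randomized methods with exact data.

## 2 Designs and their errors

Let $D=[0,1]^d$. Distances and Lipschitz constants always refer to the maximum norm. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $\omega(1)=1$. We estimate $S(f)=\int_Df(u)\,du$ over the class

$$F=\{f:D\to\mathbb R:\ |f(u)-f(v)|\le\omega(\|u-v\|_\infty)\ \text{ for all }u,v\in D\}.$$

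Plaskota's class corresponds to $\omega(s)=s$, and Hölder classes to $\omega(s)=s^\alpha$. The data are

$$y_i=f(t_i)+x_i,\qquad 1\le i\le n,$$

with independent $x_i\sim\mathcal N(0,\sigma^2)$. A design is *nonadaptive* if the points $t_i\in D$ are fixed, and *adaptive* if $t_i$ is a measurable function of $y_1,\dots,y_{i-1}$. An estimator $S_n$ is a measurable function of the data, and its error is

$$\sup_{f\in F}\big(E(S(f)-S_n)^2\big)^{1/2}.$$

We write $R_{\rm non}(n,\sigma)$ and $R_{\rm adp}(n,\sigma)$ for the infimum of the error over all estimators and all designs of the given kind. We write $R_{\rm ran}(n,\sigma)$ when an adaptive design and the estimator may also use an independent uniform random number $U$. Thus $R_{\rm ran}\le R_{\rm adp}\le R_{\rm non}$.

The letters $c,C$ denote positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. In particular, these constants do not depend on $n$, $d$, $\sigma$ or $\omega$.

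## 3 Lipschitz integration in different settings

In this section $\omega(s)=s$.

### 3.1 Worst case setting

For exact data and $n=m^d$, Maung Zho Newn and Sharygin proved that the minimal deterministic error is $\frac d{2d+2}n^{-1/d}$, with or without adaption; see Novak (2016, Theorem 2). Here the role of the dimension is understood.

### 3.2 Randomized setting

Bakhvalov (1959) proved that $R_{\rm ran}(n,0)$ is of order $n^{-1/2-1/d}$, with constants depending on $d$. For $n=m^d$, taking one random point in each subcube, as in Haber (1966), gives error at most $n^{-1/2-1/d}$. The function $f(u)=u^1$ shows that this method does no better, up to an absolute constant. The lower bounds obtained from bump functions, however, lose a factor that grows with $d$.

### 3.3 Statistical setting

For fixed $d\ge2$ and $\sigma>0$, Theorem 1 of Plaskota (1995) gives the orders $n^{-1/d}$ for $R_{\rm non}$ and $n^{-1/2}$ for $R_{\rm adp}$. Plaskota (1996) bounds the complexity under random noise in terms of the randomized complexity for exact data, and applies this to Hölder and Sobolev classes. For random design points and fixed $d$, the results of Blanchet *et al.* (2023) give the order $\sigma n^{-1/2}+n^{-1/2-1/d}$ when $\sigma$ is a negative power of $n$. Stratified sampling of noisy functions is studied by Carpentier and Munos (2012).

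## 4 The minimal error in every dimension

Put

$$\varepsilon=\varepsilon(n,d)=\frac{n^{-1/d}}{\min\{d,\ln n\}}.$$

**Theorem 1** *Let $n\ge2$ and $d\ge1$.*

*(i) For all $\sigma\ge0$,*

$$R_{\rm non}(n,\sigma)^2-\frac{\sigma^2}n\ \asymp\ R_{\rm adp}(n,0)^2\ \asymp\ \omega(n^{-1/d})^2.$$

*(ii) For all $\sigma>0$,*

$$R_{\rm adp}(n,\sigma)\asymp\frac{\sigma+\omega(\varepsilon)}{\sqrt n}.$$

*(iii) Let $\sigma>0$. If $n\ge10^{4d}$, or if $\sigma\le n^{1/2-\beta}$ with $0<\beta\le1/2$, then*

$$R_{\rm adp}(n,\sigma)^2-\frac{\sigma^2}n\asymp\frac{\omega(\varepsilon)^2}n.$$

*In the second case the constant in the upper bound depends on $\beta$. The lower bound holds without either condition.*

*(iv) If $d\ge2n$ and $\sigma^2\ge n\ln n$, then $R_{\rm adp}(n,\sigma)^2-\sigma^2/n\asymp1/n$.*

*Statements (ii)–(iv) also hold for $R_{\rm ran}$, and then $\sigma=0$ is allowed in (ii) and (iii).*

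Part (i) is essentially classical and is included for comparison. Part (iv) shows that the exponent $1/2$ in (iii) cannot be raised.

Consider Lipschitz functions. We always have $\varepsilon\le1/\ln n$, and $\varepsilon\asymp1/\ln n$ for $d\ge\ln n$. Hence, for fixed $\sigma>0$, the product $\sqrt n\,R_{\rm adp}(n,\sigma)$ tends to $\sigma$ *uniformly in the dimension*. For exact data,

$$\sup_{d\ge1}R_{\rm ran}(n,0)\asymp\frac1{\sqrt n\,\ln n}.$$

The gain over Monte Carlo comes from the small size of the Lipschitz class in $L_2$. Let $\mathcal L_m$ be the set of 1-Lipschitz functions on $[0,1]^m$ with integral zero.

**Proposition 1** *For all integers $k,m\ge1$ there is a set $\mathcal N\subset\mathcal L_m$ with $\ln|\mathcal N|\le e^{Ck}\ln(3m)$ such that every element of $\mathcal L_m$ is within $L_2$-distance $1/k$ of $\mathcal N$.*

A random identification of variables reduces any dimension to $m=n^2$. With $k$ a small multiple of $\ln n$, a vanishing fraction of the data then suffices to select from $\mathcal N$ a control variate of accuracy about $1/k$. In small dimensions the noise may prevent us from learning $f$ to accuracy $\varepsilon$, so there we use a linear rule instead.

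The qualitative background of Proposition 1 is the theorem of Austin (2016) that Lipschitz functions are close to functions of few variables, an analogue of the theorem of Friedgut (1998). For Boolean functions of constant variance and total influence $k$, Kelman *et al.* (2020) prove concentration on $e^{O(k\ln k)}$ Fourier coefficients. We need an exponent linear in $k$, but only for covering numbers. Section 6 proves the required estimate in full.

## 5 Proof of the theorem

Concavity gives $\omega(\lambda s)\le\max\{1,\lambda\}\,\omega(s)$, which we use freely. If $g$ has a concave modulus of continuity $\eta$, then $g_\delta(u)=\inf_v\{g(v)+\eta(\delta)\,{\rm dist}(u,v)/\delta\}$ satisfies

$${\rm Lip}(g_\delta)\le\eta(\delta)/\delta,\qquad 0\le g-g_\delta\le\eta(\delta).\tag{1}$$

We write $|\nabla g|=\sum_i|\partial_ig|$, so that $|\nabla g|\le{\rm Lip}(g)$ almost everywhere.

### 5.1 Lower bounds

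We bound Bayes risks, so $U$ may be fixed. Each prior has the form $f=\mu+\psi$, where $\mu\sim\mathcal N(0,v)$ is a constant independent of the random function $\psi\in F$. The design points are determined by the data. Hence, given $\psi$ and the data, $\mu$ is normal with variance and mean

$$s_v^2=(1/v+n/\sigma^2)^{-1}\qquad\text{and}\qquad \rho_v(\bar y-\bar\psi).$$

Here $\rho_v=ns_v^2/\sigma^2$, and $\bar y$, $\bar\psi$ are the averages of the $y_l$ and of the $\psi(t_l)$. At the end we let $v\to\infty$, so that $s_v^2\to\sigma^2/n$ and $\rho_v\to1$. For $\sigma=0$ we take $\mu=0$ and $s_v=0$.

*Part (i).* For a fixed design let $h(u)=\omega(\min_l\|u-t_l\|_\infty)$. Then $h\in F$. The points within distance $n^{-1/d}/4$ of the design have volume at most $1/2$, so $S(h)\ge\omega(n^{-1/d})/8$. Take $\psi=\pm h$ with a random sign. The data do not depend on the sign, and the Bayes risk is $s_v^2+S(h)^2$. For an adaptive design and $\sigma=0$, apply this to the points chosen when all data are zero.

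*Parts (ii) and (iii).* We use Bakhvalov's method of bumps with random signs. Choose $M=2^j$ with $2n\le M<4n$, and let $k=\min\{d,j\}\le5\min\{d,\ln n\}$. Halving the coordinates in turn divides $[0,1]^k$ into $M$ congruent boxes $B_i$ with sides at least $\ell=n^{-1/d}/8$. Put $\delta=\ell/(4k)\ge\varepsilon/160$ and

$$\varphi_i(u)=\frac{\omega(\delta)}{2\delta}\min\big\{\delta,\ {\rm dist}\big((u^1,\dots,u^k),\mathbb R^k\setminus B_i\big)\big\}.$$

Let $\psi=\sum_i\theta_i\varphi_i$ with independent uniform signs $\theta_i$. Then

$$|\psi(u)-\psi(u')|\le\omega(\delta)\min\{1,\|u-u'\|_\infty/\delta\},$$

so $\psi\in F$. Since $(1-\frac1{2k})^k\ge\frac12$, we have $S(\varphi_i)\ge\omega(\delta)/(4M)$.

Reveal to the estimator the signs of the at most $n$ bumps that are nonzero at some design point. The likelihood does not involve the other signs. They therefore remain uniform, independent, and independent of $\mu$. The Bayes risk is at least

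$$s_v^2+(M-n)\frac{\omega(\delta)^2}{16M^2}\ge s_v^2+\frac{\omega(\delta)^2}{128\,n}.$$

*Part (iv).* Let $a=1/(4\pi)$ and $\psi(u)=a\cos(2\pi(u^i-u^j)+\Theta)$, with a uniform pair $i\ne j$ and a uniform phase $\Theta$. This function is 1-Lipschitz, hence in $F$. Its integral is zero and its law is symmetric.

For any $n$ points, the Gram matrix of the $d$ unit vectors $n^{-1/2}(e^{2\pi{\rm i}t_l^j})_{l\le n}$ has trace $d$ and rank at most $n$. The sum of the squared moduli of its entries is thus at least $d^2/n$ (the Welch bound). As $d\ge2n$,

$$E_\psi\bar\psi^2\ge\frac{a^2}2\cdot\frac{d^2/n-d}{d(d-1)}\ge\frac{a^2}{4n}.\tag{2}$$

Reveal the unordered pair $\{\psi,-\psi\}$. Let $p_f$ be the density of the data under $f$, and $p_\pm=E_\mu p_{\mu\pm\psi}$. The Bayes risk is at least

$$s_v^2+\rho_v^2\,E_\psi\int\bar\psi^2\frac{2p_+p_-}{p_++p_-}\,dy.$$

The fraction is at least $\min\{p_+,p_-\}\ge E_\mu[p_\mu e^{-|Z|-Q/2}]$, where

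$$Z=\sigma^{-2}\sum_l(y_l-\mu)\psi(t_l),\qquad Q=\sigma^{-2}\sum_l\psi(t_l)^2\le a^2/\ln n\le2.$$

Under $p_\mu$, the exponential martingale bound gives $P(|Z|>1)\le2n^{-1/(2a^2)}\le1/(8n)$. Also, the design is then independent of $\psi$, so (2) applies. Since $\bar\psi^2\le a^2$, the Bayes risk is at least $s_v^2+\rho_v^2e^{-2}a^2/(8n)$.

### 5.2 Upper bounds in small dimension

All our randomized methods make the first two observations at one fixed point, and use them only through $y_1+y_2$. Following Plaskota (1995, Remark 5), for $\sigma>0$ we may then take $U=\Phi((y_1-y_2)/(\sqrt2\sigma))$, where $\Phi$ is the standard normal distribution function. This variable is uniform and independent of $x_1+x_2,x_3,\dots,x_n$. We obtain an adaptive method with the same error and the same $n$. It therefore suffices to construct randomized methods of this form.

**Lemma 1** *Given positive numbers, each at most $v$, with sum $1$, the cube $D$ can be divided into boxes with these volumes and with all sides at most $9v^{1/d}$.*

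*Proof.* As long as a box has volume greater than $3v$, split the numbers assigned to it into two groups, each carrying at least a third of its volume. Cut its longest side accordingly. The ratio of any two sides stays at most $3$. In the end all sides are at most $3(3v)^{1/d}$, and the remaining cuts can be parallel slices. ∎

Taking $n$ boxes of equal volume, one point in each, and the mean of the data gives squared error at most $\sigma^2/n+\omega(9n^{-1/d})^2$. This completes (i), for every $d$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and put $\lambda(h)=\sum_i|h_i|^{1/2}$ for $h\in\mathbb Z^d$.

**Lemma 2** *If $g:\mathbb T^d\to\mathbb R$ is 1-Lipschitz, then $\sum_{\lambda(h)>d}|\hat g(h)|^2\le C/d^2$.*

*Proof.* We smooth by a semigroup, as in Austin (2016), but use a jump process. Normalize $\nu(ds)=c|s|^{-3/2}ds$ on $\mathbb R$ so that $\int(1-\cos2\pi js)\,\nu(ds)=|j|^{1/2}$. Let $\kappa=\int{\rm dist}(s,\mathbb Z)\,\nu(ds)<\infty$. Every Lipschitz $v$ satisfies

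$$\sum_i\int\|v-v(\cdot+se_i)\|_1\,\nu(ds)\le\kappa\int|\nabla v|.\tag{3}$$

The operator $Lv=\sum_i\int(v-v(\cdot+se_i))\,\nu(ds)$ has Fourier multiplier $\lambda(h)$. The operator $P_t=e^{-tL}$ is convolution with a probability measure, namely a product of symmetric $\frac12$-stable laws. Hence

$$w=g-P_{1/d}\,g=\int_0^{1/d}P_tLg\,dt$$

is 2-Lipschitz, and $\|w\|_1\le\kappa/d$ by (3). Now use $(a-b)^2\le2\big|a|a|-b|b|\big|$ and apply (3) to $v=w|w|$:

$$\sum_h\lambda(h)|\hat w(h)|^2=\frac12\sum_i\int\|w-w(\cdot+se_i)\|_2^2\,\nu(ds)\le2\kappa\int|w||\nabla w|\le\frac{4\kappa^2}d.$$

For $\lambda(h)>d$ we have $|\hat w(h)|\ge(1-e^{-1})|\hat g(h)|$, and the lemma follows. ∎

Assume $n\ge10^{4d}$. We use random lattice rules, in the manner of Bakhvalov (1961) and Kritzer *et al.* (2019). The set $H=\{h\ne0:\lambda(h)\le d\}$ has at most

$$e^d\Big(\sum_{j\in\mathbb Z}e^{-\sqrt{|j|}}\Big)^d\le(5e)^d<14^d$$

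elements. Take a prime $N$ with $28^d<N<2\cdot28^d$. No $h\in H$ lies in $N\mathbb Z^d$, because $|h_i|\le d^2$. So at least half of the vectors $z\in\{0,\dots,N-1\}^d$ satisfy $h\cdot z\not\equiv0\pmod N$ for all $h\in H$. Draw $z$ uniformly from these. Then $P(h\cdot z\equiv0)\le2/N$ for every $h\notin N\mathbb Z^d$. With independent uniform $\xi,U_1,\dots,U_N\in[0,1]^d$, put

$$Q(g)=\frac1N\sum_{j=1}^Ng\Big(\xi+\frac{jz+U_j}N\Big).$$

This is an unbiased estimator of $\int g$.

Let $g$ have a concave modulus $\eta$ on $\mathbb T^d$. Given $\xi$ and $z$, the variance of $Q(g)$ is at most $\eta(1/N)^2/N$. Its conditional mean is $N^{-1}\sum_j\bar g(\xi+jz/N)$, where $\bar g=E\,g(\cdot+U_1/N)$. The variance of this mean over $\xi$ is the sum of $|\hat{\bar g}(h)|^2$ over $h\ne0$ with $h\cdot z\equiv0$. The Fourier coefficients of $\bar g$ are dominated by those of $g$ and vanish on $N\mathbb Z^d\setminus\{0\}$. By Lemma 2 and (1) with $\delta=1/d$,

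$${\rm Var}\,Q(g)\le\frac{\eta(1/N)^2}N+\frac2N\sum_{\lambda(h)>d}|\hat g(h)|^2\le\frac{C\,\eta(1/d)^2}N.\tag{4}$$

Write $n=MN+r$ with $2\le r\le N+1\le56^d$. By Lemma 1, divide $D$ into $M$ boxes of volume $N/n$ and one of volume $r/n$, with sides at most $\ell=504\,n^{-1/d}$. Make the first $r$ observations at a fixed point of the last box.

Map $\mathbb T^d$ onto each of the other boxes by applying the measure preserving map $\tau(s)=2\,{\rm dist}(s,\mathbb Z)$ in every coordinate and rescaling. This turns $f$ into a function with modulus $\omega(2\ell s)$. Observe at the points of an independent copy of $Q$ in each box, and let $S_n$ be the mean of all $n$ observations. By (4),

$$E(S(f)-S_n)^2\le\frac{\sigma^2}n+\frac{r^2\omega(\ell)^2}{n^2}+M\frac{N^2}{n^2}\cdot\frac{C\,\omega(\ell/d)^2}N.$$

Here $\omega(\ell)\le d\,\omega(\ell/d)$, $r^2d^2\le(3\cdot56^2)^d\le n$, and $\ell/d=504\,\varepsilon$. This proves (iii) for $n\ge10^{4d}$.

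### 5.3 Upper bounds in large dimension

Let $m=n^2$. Draw a uniform map $\pi:\{1,\dots,d\}\to\{1,\dots,m\}$ and a uniform $\xi\in\mathbb T^d$. For $z\in[0,1]^m$ put

$$t(z)=\big(\tau(\xi^i+z^{\pi(i)})\big)_{i\le d},\qquad g(z)=f(t(z)),\qquad g_0=g-\textstyle\int g.$$

The function $g$ has modulus $2\omega$ and oscillation at most $1$.

As a function of $\xi$, the integral $\int g$ retains exactly those Fourier coefficients of $f\circ\tau$ whose frequency $h$ satisfies $\sum_{\pi(i)=b}h_i=0$ for all $b$. If $h_i\ne0$, then, given the other values of $\pi$, at most one value of $\pi(i)$ achieves this. Hence

$$E\big(\textstyle\int g-S(f)\big)^2\le1/m=1/n^2.\tag{5}$$

Set $t_1=t_2=0$, and $t_i=t(z_i)$ for $i\ge3$, with independent uniform $z_i$. Let $\hat v$ be a function on $[0,1]^m$ with integral zero, chosen from the observations numbered $3,\dots,2p+2$. Define

$$S_n=\frac1n\sum_{i=1}^ny_i-\frac1n\sum_{i>2p+2}\hat v(z_i).$$

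Given $\pi$ and $\xi$, the mean of $S_n$ is within $2/n$ of $\int g$, and the centered summands are martingale differences. With (5) we get

$$E(S(f)-S_n)^2\le\frac{\sigma^2}n+\frac{9+2p}{n^2}+\frac{E\|g_0-\hat v\|_2^2}n.\tag{6}$$

For $p=0$ and $\hat v=0$, this is at most $(\sigma^2+6)/n$. That proves (iv), and (ii) for $\sigma>1$.

It remains to prove (iii) for $\sigma\le n^{1/2-\beta}$ and $n<10^{4d}$, since (iii) with $\beta=1/2$ gives (ii) for $\sigma\le1$. Now $\varepsilon\ge10^{-4}/\ln n$, so we need the bound $\sigma^2/n+C_\beta\,\omega(1/\ln n)^2/n$. By the preceding paragraph we may assume that $n$ is large in terms of $\beta$.

Put $p=\lceil n^{1-\beta}\rceil$ and $k=\lfloor c\beta\ln n\rfloor$, with $c$ so small that the set $\mathcal N$ of Proposition 1 has $\ln|\mathcal N|\le n^{\beta/2}$. Let $V=2k\,\omega(1/k)\,\mathcal N$. Its elements have integral zero and are bounded by $2k$. By (1), some element is within $4\omega(1/k)$ of $g_0$ in $L_2$. Let $\hat v$ minimize over $V$ the criterion

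$$\Gamma(v)=\|v\|_2^2-\frac1p\sum_{l=2}^{p+1}(y_{2l-1}-y_{2l})\big(v(z_{2l-1})-v(z_{2l})\big).$$

Given $\pi$ and $\xi$, we have $E\Gamma(v)=\|v-g_0\|_2^2-\|g_0\|_2^2$. The summands are independent and, after centering, sub-Gaussian with parameter $Ck(1+\sigma)$. The standard bound for the expected maximum of finitely many sub-Gaussian variables yields

$$E\|g_0-\hat v\|_2^2\le16\,\omega(1/k)^2+Ck(1+\sigma)\sqrt{\frac{\ln(2|V|)}p}\le16\,\omega(1/k)^2+Ck\,n^{-\beta/4}.$$

Insert this into (6). Since $\omega(1/\ln n)\ge1/\ln n$, the terms $(9+2p)/n$ and $k\,n^{-\beta/4}$ are at most $C_\beta\,\omega(1/\ln n)^2$. This completes the proof of Theorem 1, given Proposition 1.

## 6 Proof of the covering estimate

The notation of this section is independent of Section 5. We first show that a logarithmic cost of describing a function of two variables is nearly subadditive over its rows and columns. We apply this repeatedly on the discrete cube, and then pass to Lipschitz functions. For the basic properties of mutual information $I(\cdot\,;\cdot)$, measured in nats, see Cover and Thomas (2006).

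### 6.1 Rows and columns

A *random function* will mean a random map $f$ from a finite set to $[-1,1]$, with finitely many possible outcomes. Norms refer to the uniform probability measure on the set. For a random variable $W$ jointly distributed with $f$, put $e(W)=E\|f-E[f|W]\|_2^2$, and let

$$K_f(s)=\inf_W\{e(W)+2^{-s}I(f;W)\}.$$

This Lagrangian form of the distortion-rate function is nonincreasing in $s$. It is also concave in the law of $f$: conditioning on a variable $P$ and averaging does not increase it. Indeed, if $W$ is generated from $f$ alone, then $I(f;W|P)\le I(f;W)$, and knowing $P$ cannot increase the error.

**Lemma 3** *Let $f$ be a random function on $X\times Y$. Let $f'=f(\cdot,y)$ and $f''=f(x,\cdot)$, with $x,y$ uniform and independent of $f$. For integers $\theta\ge0$, $w\ge3$ and $T\ge1$,*

$$\sum_{s=2\theta+3w}^TK_f(s)\le\sum_{s\ge\theta}\big(K_{f'}(s)+K_{f''}(s)\big)+T^32^{-w}.$$

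*Proof.* Put $\gamma=2^{1-w}\le1/4$. If $|Z|\le1$ has variance $v$ and $\zeta$ is an independent standard normal variable, then

$$\gamma v/2-\gamma^2\le I(Z;\sqrt\gamma Z+\zeta)\le\gamma v/2.\tag{7}$$

To see this, center $Z$, so that $|Z|\le2$. The information equals $\gamma v/2$ minus the relative entropy of $\sqrt\gamma Z+\zeta$ with respect to $\zeta$. The latter is at most the $\chi^2$-divergence $Ee^{\gamma ZZ'}-1\le\gamma^2v^2$, where $Z'$ is an independent copy of $Z$.

An *$(a,b)$-grid* $G$ consists of $2^a$ independent uniform points of $X$, $2^b$ such points of $Y$, and observations of $\sqrt\gamma f$ at all $2^{a+b}$ pairs, with independent standard normal noise. For a fresh grid, that is, one whose points and noise are independent of $(f,W)$, put

$$\phi_W(a,b)=2^{w-a-b}I(f;G|W).$$

The observations are independent given $f$ and the points. Hence the information is a submodular function of the set of observations, and it does not increase when $W$ is enlarged. In particular, $\phi_W$ is nonincreasing in $a$, $b$ and $W$. By (7),

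$$e(W)-4\cdot2^{-w}\le\phi_W(0,0)\le1.\tag{8}$$

Let $G$ be an $(a,0)$-grid with $Y$-point $y$, and let $G'$ be $G$ without this point. For any $W'$ generated from $f'=f(\cdot,y)$, with error $e(W')$ for $f'$, inequality (7) gives

$$I(f;G)\le I(f';G')\le I(f';W')+I(f';G'|W')\le I(f';W')+2^{a-w}e(W').$$

The same holds for $f''$. Therefore

$$\phi_W(a,b)\le\min\{K_{f'}(a-w),\,K_{f''}(b-w)\}.\tag{9}$$

Split an $(a+1,b+1)$-grid into four $(a,b)$-grids $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. Let $\mathcal I$ denote the information about $f$ in a union of blocks, given $W$. Three applications of submodularity give

$$\begin{aligned}\mathcal I(ABCD)+\mathcal I(AD)&\le\mathcal I(ABD)+\mathcal I(ACD)\\&\le\mathcal I(AB)+\mathcal I(BD)-\mathcal I(B)+\mathcal I(AC)+\mathcal I(CD)-\mathcal I(C).\end{aligned}$$

The blocks $A$ and $D$ have independent points. Let $W^+$ be $W$ together with one fresh $(a,b)$-grid. By the chain rule for $\mathcal I(AD)$, the last inequality becomes

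$$\phi_W(a,b)-\phi_W(a+1,b)-\phi_W(a,b+1)+\phi_W(a+1,b+1)\le\tfrac14\big(\phi_W(a,b)-\phi_{W^+}(a,b)\big).\tag{10}$$

We make the right side small by conditioning on extra observations, a device used by Montanari (2008) and Raghavendra and Tan (2012). Let $W_0$ be trivial. To obtain $W_s$, start from $W_{s-1}$. Adjoin a fresh $(a,b)$-grid with $a+b<s$ whenever this lowers $\phi(a,b)$ by more than $2^{-w}$, and stop when no such grid exists. These choices depend only on the law of $f$.

As $0\le\phi\le1$, each shape is adjoined at most $2^w$ times in all. Each $(a,b)$-grid carries information at most $2^{a+b-w}$. Thus $I(f;W_s)\le\sum_{a+b<s}2^{a+b}\le s2^s$. Writing $\phi_s=\phi_{W_s}$, we get from (8)

$$K_f(s+w)\le\phi_s(0,0)+(s+4)2^{-w}.$$

Sum (10) for $W=W_s$ over all $a,b\ge0$ with $a+b<s$. For $s\ge6$ we have $s(s+1)/8+s+4\le s^2$, and so

$$K_f(s+w)\le\sum_{a+b=s}\phi_s(a,b)-\sum_{\substack{a+b=s+1\\a,b\ge1}}\phi_s(a,b)+s^22^{-w}.$$

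Now sum over $2\theta'\le s\le T$, where $\theta'=\theta+w$. Since $\phi_{s+1}\le\phi_s$, the negative terms for $s$ cancel the positive terms for $s+1$ that have $a,b\ge1$. Apart from an error of at most $T^32^{-w}$, what remains is bounded by

$$\sum_{a+b=2\theta'}\phi_{2\theta'}(a,b)+\sum_{s>2\theta'}\big(\phi_s(s,0)+\phi_s(0,s)\big).$$

Apply (9) to each term, using the larger of its two indices. Each $K_{f'}(s)$ and $K_{f''}(s)$ then occurs at most once, and only with $s\ge\theta$. ∎

### 6.2 The discrete cube

For $f:\{-1,1\}^m\to[-1,1]$, let $\hat f(A)$ be its Fourier–Walsh coefficients. Let $\Delta_if$ be $f$ minus its average over the $i$th variable, and put ${\rm Inf}(f)=\sum_i\|\Delta_if\|_1$. We use Bonami's hypercontractive inequality in the form

$$\sum_{|A|\le r}\hat g(A)^2\le3^r\|g\|_{4/3}^2,$$

valid for all real $g$; see O'Donnell (2014, Chapter 9).

**Lemma 4** *For $B\ge0$ and $0<\delta\le1$, the functions with $|f|\le1$ and ${\rm Inf}(f)\le B$ can be covered by $N$ balls of radius $\delta$ in $L_2$, where*

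$$\ln N\le\exp\{C(1+B/\delta^2)\ln^2(2/\delta)\}\,\ln(3m).$$

*Proof.* For $k=2^j$, let $\mathcal P(k,m)$ consist of the random functions on $\{-1,1\}^m$ with

$$E\,{\rm Inf}(f)\le k,\qquad E\sum_A(1+1/k)^{|A|}\hat f(A)^2\le1.$$

Put $\chi(m)=\lceil\log_2\ln(3m)\rceil\ge1$.

*Step 1: a rough bound.* This is the argument of Friedgut (1998); see also Biau (2026) for real-valued functions. Let $f\in\mathcal P(k,m)$, let $\ell\ge1$ be an integer, and put $r=k\ell$. Let $J$ be the set of the $M=\min\{m,2^{10r}\}$ variables with the largest $\|\Delta_if\|_1$. Since $|\Delta_if|\le1$,

$$\sum_{|A|\le r,\ A\not\subset J}\hat f(A)^2\le3^r\sum_{i\notin J}\|\Delta_if\|_1^{3/2}\le3^r2^{-5r}\,{\rm Inf}(f)^{3/2}.$$

The left side is at most $1$, so we may raise the right side to the power $2/3$. The expectation is then at most $4^{-r}k\le2^{-\ell}$. Also $E\sum_{|A|>r}\hat f(A)^2\le2^{-\ell}$. Hence

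$$E\sum_{|A|>r\text{ or }A\not\subset J}\hat f(A)^2\le2\cdot2^{-\ell}.\tag{11}$$

There are at most $2^{11r^2}$ other coefficients. Let $W$ specify $J$ and the vector of these coefficients, rounded to a $2^{-\ell}$-net of the Euclidean unit ball. Then $e(W)\le3\cdot2^{-\ell}$, and $W$ has entropy at most

$$M\ln m+2^{11r^2}\ln(3\cdot2^\ell)\le2^{13r^2+\chi(m)}.$$

Taking $\ell=\lfloor\sqrt s/(4k)\rfloor$ gives $K_f(s+\chi(m))\le8\cdot2^{-\sqrt s/(4k)}$, a bound that is trivial when this $\ell$ is zero. Consequently, for every $\ell\ge1$,

$$\sum_{s>(8k\ell)^2}K_f(s+\chi(m))\le Ck^22^{-\ell}.\tag{12}$$

*Step 2: removing the dependence on $m$.* Let $f_J$ be the average of $f$ over the variables outside $J=\{i_1<\dots<i_M\}$. Put $L=2^\ell M$, and introduce $m'=ML$ new variables indexed by pairs $(a,v)$, with $1\le a\le M$ and $1\le v\le L$. Draw independent uniform $v_1,\dots,v_M$, independently of $f$. Let $\tilde f$ be $f_J$ with the variable $i_a$ renamed $(a,v_a)$, and call these pairs *occupied*. Then $\tilde f\in\mathcal P(k,m')$ and $m'\le2^{21k\ell}$. We claim that, if $\chi(m')\le\ell$,

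$$K_f(s+\ell+\chi(m))\le K_{\tilde f}(s)+11\cdot2^{-\ell},\qquad s\ge0.\tag{13}$$

Let $W$ be generated from $\tilde f$ alone, with error $\tilde e$ for $\tilde f$ and with $\tilde I=I(\tilde f;W)$. Put $g=E[\tilde f|W]$ and $p_{av}=P(v_a=v|W)$. Call $(a,v)$ *heavy* if $p_{av}\ge8/L$. The quantity $p\ln(pL)-p+1/L$ is nonnegative, and it is at least $p$ for $p\ge8/L$. So the number $Z$ of pairs that are both heavy and occupied satisfies

$$EZ\le\sum_aI(v_a;W)\le I(v_1,\dots,v_M;W)\le\tilde I.$$

Let $g_1$ be the average of $g$ over the variables that are not heavy. Since $|\Delta_{(a,v)}g|\le p_{av}$,

$$\|g-g_1\|_2^2\le\sum_{(a,v)\text{ not heavy}}p_{av}^2\le8M/L.$$

By orthogonality, $E\|\tilde f-g_1\|_2^2\le\tilde e+8\cdot2^{-\ell}$. Averaging $g_1$ over the unoccupied variables does not increase its distance from $\tilde f$. After restoring the original names, we have an approximation of $f_J$ that uses only variables in $J$. By orthogonality and (11), it approximates $f$ with mean squared error at most $\tilde e+10\cdot2^{-\ell}$.

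This approximation is determined by $W$ and by the list of the $Z$ heavy occupied pairs with their original names. Give each list of length $z$ the weight $\frac12(2mm')^{-z}$. The weights sum to at most $1$, so the list has entropy at most $\ln2+EZ\,\ln(2mm')$. The total information about $f$ is therefore at most

$$1+(1+\ln(2mm'))\tilde I\le1+2^{\chi(m)+\ell}\tilde I.$$

This proves (13).

*Step 3: halving.* Fix an integer $q\ge2$. Let $\ell_j=C_1(j+q)$, where $C_1$ is a large absolute integer. Define $\theta_0=(8\ell_0)^2+1$ and $\theta_j=2\theta_{j-1}+6\ell_j$, so that $\theta_j\le C2^jq^2$. We show by induction on $j$ that, for $k=2^j$, all $m$ and all $f\in\mathcal P(k,m)$,

$$\sum_{s\ge\theta_j}K_f(s+\chi(m))\le(2k-1)2^{-q}.\tag{14}$$

For $j=0$ this follows from (12). Let $j\ge1$, and form $\tilde f$ with $\ell=\ell_j$. For large $C_1$ we have $\chi(m')\le\lceil\log_2(16k\ell)\rceil\le\ell$.

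As in Bourgain and Kalai (1997) and Kelman *et al.* (2020), split the variables into two groups by fair coin tosses. Fix the variables of one group at random, and regard the result $\tilde f'$ as a function on $\{-1,1\}^{m'}$. This halves the expected value of ${\rm Inf}$. By Parseval's identity,

$$E\sum_A(1+2/k)^{|A|}\widehat{\tilde f'}(A)^2=E\sum_A(1+1/k)^{|A|}\widehat{\tilde f}(A)^2.$$

Thus $\tilde f'\in\mathcal P(k/2,m')$, and the same holds for the other group.

For each splitting, apply Lemma 3 to $\tilde f$ with $\theta=\theta_{j-1}+\ell$, $w=\ell$ and $T=(8k\ell)^2$. Average over the splittings. By concavity of $K$ and the induction hypothesis,

$$\sum_{s=\theta_j-\ell}^TK_{\tilde f}(s)\le2(k-1)2^{-q}+T^32^{-\ell}.$$

By (13) for $s\le T$ and (12) for $s>T$, the left side of (14) is at most

$$2(k-1)2^{-q}+(T^3+11T+Ck^2)2^{-\ell}.$$

Since $T^3=2^{18+6j}\ell^6$, the last term is at most $2^{-q}$ when $C_1$ is large. This proves (14).

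*Step 4: covering.* Let $k\ge1$ be the least power of $2$ with $k\ge2B/\delta^2$, and let $q$ be the least integer with $2^{2-q}\le\delta^2/64$. Let $T_\rho$ be the averaging operator that multiplies $\hat f(A)$ by $\rho^{|A|}$, with $\rho=(1+1/k)^{-1/2}$. For $f$ as in the lemma,

$$\|f-T_\rho f\|_2^2\le(1-\rho)\sum_i\|\Delta_if\|_2^2\le B/(2k)\le\delta^2/4.$$

Take a maximal $\delta/2$-separated set among the functions $T_\rho f$, and let $N$ be its size. The balls of radius $\delta$ around its elements cover the class.

A uniform element $g$ of this set belongs to $\mathcal P(k,m)$. By (14) and monotonicity, $K_g(\theta_j+k+\chi(m))\le2^{1-q}$. So some $W$ has $e(W)\le\delta^2/64$ and $I(g;W)\le2^{Ckq^2}\ln(3m)$. By Markov's inequality, the element nearest to $E[g|W]$ equals $g$ with probability at least $3/4$. Fano's inequality gives $\frac34\ln N\le I(g;W)+\ln2$, as required. ∎

### 6.3 Lipschitz functions

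Let $k\ge1$, and let $\mathcal G_k$ be the set of $2k$-Lipschitz functions $g$ on $[0,1]^m$ with $\|g\|_2\le1$. We first show that $\mathcal G_k$ has a covering by $L_2$-balls of radius $1/4$ whose logarithmic size is at most $e^{Ck}\ln(3m)$.

Let $[g]_b$ denote $g$ clipped to $[-b,b]$. Since $|g|\le2k+1$,

$$g=\sum_{j=0}^{\lceil\log_2(2k+1)\rceil}2^ju_j,\qquad u_0=[g]_1,\qquad u_j=2^{-j}\big([g]_{2^j}-[g]_{2^{j-1}}\big)\quad(j\ge1).$$

Each $u_j$ is bounded by $1$ and is $2^{1-j}k$-Lipschitz. For $j\ge1$, its gradient vanishes almost everywhere outside $\{|g|>2^{j-1}\}$, a set of measure at most $4^{1-j}$. So $\int|\nabla u_j|\le B_j:=8^{1-j}k$ for all $j$.

Put $\delta_j=(2/5)^j/40$. Let $\bar u_j$ be the average of $u_j$ over dyadic cubes of side $2^{-r}$, with $r\le C\ln(2k)$ chosen so that $\|u_j-\bar u_j\|_\infty\le\delta_j$ for all $j$ in the sum. As in Bourgain *et al.* (1992), regard $\bar u_j$ as a function of $mr$ binary digits. Changing the $b$th digit of the $i$th coordinate moves that coordinate by $2^{-b}$. Therefore

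$$\|\Delta_{(i,b)}\bar u_j\|_1\le2^{-b}\|\partial_iu_j\|_1,\qquad {\rm Inf}(\bar u_j)\le B_j.$$

Apply Lemma 4 with $B_j$ and $\delta_j$. Its exponent is at most

$$C\big(1+k(25/32)^j\big)(j+1)^2\le Ck.$$

Combining the coverings for all $j$ gives radius $\sum_j2^{j+1}\delta_j\le1/4$ and logarithmic size at most $e^{Ck}\ln(3m)$.

Finally, $\mathcal L_m$ lies in the ball of radius $1$ around zero. If $f,f_0\in\mathcal L_m$ and $\|f-f_0\|_2\le1/k$, then $k(f-f_0)\in\mathcal G_k$. So the part of $\mathcal L_m$ within $1/k$ of $f_0$ is covered by at most $\exp(e^{Ck}\ln(3m))$ balls of radius $1/(4k)$. By doubling the radius, we may take their centers in $\mathcal L_m$. Iterating over $k=1,2,4,\dots$ and adding the logarithmic sizes proves Proposition 1. ∎

**Remark 1** *Both designs adapt only once: after the first two observations, all remaining points are determined. We count observations only. The estimator of Section 5.3 searches a large finite set, and we make no claim about its running time.*

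**Remark 2** *Theorem 1 gives the order of $R_{\rm adp}$ for all parameters. The order of the smaller quantity $R_{\rm adp}^2-\sigma^2/n$ is left open only for noise so large that (iii) does not apply, outside the range of (iv). There it lies between $c\,\omega(\varepsilon)^2/n$ and $6/n$.*

## References

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* **211** 221–238.

Bakhvalov, N.S. (1959). On the approximate calculation of multiple integrals. (In Russian.) English translation: *J. Complexity* **31** (2015) 502–516.

Bakhvalov, N.S. (1961). An estimate of the mean remainder term in quadrature formulae. *Zh. Vychisl. Mat. Mat. Fiz.* **1** 64–77. (In Russian.)

Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

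Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y. and Linial, N. (1992). The influence of variables in product spaces. *Israel J. Math.* **77** 55–64.

Bourgain, J. and Kalai, G. (1997). Influences of variables and threshold intervals under group symmetries. *Geom. Funct. Anal.* **7** 438–461.

Carpentier, A. and Munos, R. (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.

Cover, T.M. and Thomas, J.A. (2006). Elements of Information Theory, 2nd ed. Wiley, Hoboken.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* **18** 27–35.

Haber, S. (1966). A modified Monte-Carlo quadrature. *Math. Comp.* **20** 361–368.

Kelman, E., Kindler, G., Lifshitz, N., Minzer, D. and Safra, M. (2020). Towards a proof of the Fourier–entropy conjecture? *Geom. Funct. Anal.* **30** 1097–1138.

Kritzer, P., Kuo, F.Y., Nuyens, D. and Ullrich, M. (2019). Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory* **240** 96–113.

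Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* **19** 385–403.

Novak, E. (2016). Some results on the complexity of numerical integration. In *Monte Carlo and Quasi-Monte Carlo Methods*, Springer. arXiv:1409.6714.

O'Donnell, R. (2014). Analysis of Boolean Functions. Cambridge University Press.

Plaskota, L. (1995). How to benefit from noise. Report TR-95-056, International Computer Science Institute, Berkeley.

Plaskota, L. (1996). Worst case complexity of problems with random information noise. *J. Complexity* **12** 416–439.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms* 373–387.
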